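# A SHORT CONVERGENCE PROOF FOR A SCALED MEMORYLESS BFGS ALGORITHM FOR NONSMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the global convergence theorem of Ou and Zhou for their nonmonotone scaled memoryless BFGS algorithm, which uses approximate values and gradients of the Moreau-Yosida regularization. The proof factors the update matrix into two shears and compares gradients directly with step lengths. It needs no inverse update formula, trace estimates or uniform eigenvalue bounds. For a finite convex objective that is bounded below, the approximate gradients of every infinite run are square summable, and every accumulation point is a minimizer. The argument also avoids a gap in the original analysis concerning the order in which tolerances are updated.

*2020 Mathematics Subject Classification.* Primary: 90C25, 90C53; Secondary: 65K05.

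*Key words and phrases.* Nonsmooth convex optimization, memoryless BFGS method, product form, inexact gradient, global convergence.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex, with no smoothness assumed, and consider the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1}$$

For a fixed $\lambda>0$, the Moreau-Yosida regularization

$$F(x)=\min_{z\in\mathbb R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\} \tag{2}$$

is differentiable and has the same minimizers as $f$. Smooth methods can therefore be used for (1), provided that they tolerate inexact solutions of (2).

Fukushima and Qi [6] developed a Newton-type method of this kind. For large problems, Ou and Zhou [11] combined inexact evaluations with Andrei's scaled memoryless BFGS direction [1], a modified secant vector of the type in [10], and a line search derived from [9, 14]. Their main result [11, Theorem 4.7] says that, if a certain level set is bounded, then along every infinite run the approximate gradients tend to zero and all accumulation points solve (1).

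Their proof is the only one known to us. It passes through six lemmas, and its central step is a uniform bound on the traces of the update matrices and their inverses. Related sufficient descent results for smooth problems are due to Babaie-Kafaki [3] and Babaie-Kafaki and Ghanbari [4]. With inexact gradients such uniform bounds are delicate, because a step can be much shorter than the gradient error. Xie, Byrd and Nocedal [13] address this for BFGS by lengthening the differencing interval. In a recent method for (1), Jauny and Kumar [8] truncate the conjugate gradient parameter and assume that the tolerance is asymptotically negligible compared with the squared norm of the current direction.

Here we prove the theorem of [11] for the unchanged algorithm, assuming only that $f$ is bounded below. Two short lemmas replace the original six. The first is a special case of the product form of Brodlie, Gourlay and Greenstadt [5]. The second treats the line search: one inequality gives both termination and a bound on the step, and the averaging argument of Zhang and Hager [14] gives the decrease.

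The plan of bounding gradients by step lengths is standard [2]. Qian, Tao, Pan and Qi [12] use such a bound over a window of steps as a hypothesis in the nonmonotone setting. Our contribution is a short derivation of a window bound for this algorithm, through the identity (20) below. The only results used without proof are the two classical propositions of Section 2.

Section 2 collects these facts and defines the direction. Section 3 states the algorithm, Section 4 contains the proof, and Section 5 concludes.

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm.

## 2. Preliminaries

Let $p(x)$ be the unique minimizer in (2). The following facts are in [7, Chapter XV, Theorems 4.1.4 and 4.1.7].

**Proposition 2.1.** *The function $F$ is finite, convex and differentiable. Its gradient $\nabla F(x)=(x-p(x))/\lambda$ is Lipschitz continuous with constant $1/\lambda$, and vanishes exactly at the solutions of (1).*

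Choosing $z=p(x)$ in the definition of $F(x+h)$ gives

$$F(x+h)\le F(x)+\nabla F(x)^Th+\frac{\|h\|^2}{2\lambda}. \tag{3}$$

An evaluation at $x$ with tolerance $\epsilon$ returns any point $p^\alpha(x,\epsilon)$ for which

$$F^\alpha(x,\epsilon):=f(p^\alpha(x,\epsilon))+\frac1{2\lambda}\|p^\alpha(x,\epsilon)-x\|^2\le F(x)+\epsilon. \tag{4}$$

The approximate gradient is $g^\alpha(x,\epsilon)=(x-p^\alpha(x,\epsilon))/\lambda$. As in [11], the superscript $\alpha$ only marks an approximation. The errors obey the following bounds [6].

**Proposition 2.2.** *Every evaluation satisfying (4) has*

$$F(x)\le F^\alpha(x,\epsilon)\le F(x)+\epsilon,\qquad \|g^\alpha(x,\epsilon)-\nabla F(x)\|\le\sqrt{2\epsilon/\lambda}. \tag{5}$$

For $w^Ts>0$, the scaled memoryless BFGS matrix is

$$Q(s,w)=\theta I-\theta\,\frac{ws^T+sw^T}{w^Ts}+\Big(1+\theta\,\frac{w^Tw}{w^Ts}\Big)\frac{ss^T}{w^Ts},\qquad \theta=\frac{s^Ts}{w^Ts}. \tag{6}$$

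Given iterates $x_k$, tolerances $\epsilon_k$ and a parameter $t>0$, write

$$g_k=g^\alpha(x_k,\epsilon_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k.$$

Thus $g_k$ always denotes the approximate gradient. The directions of [11] are defined by

$$w_k=y_k+\Big(t+\max\Big\{-\frac{s_k^Ty_k}{\|s_k\|^2},\,0\Big\}\Big)s_k, \tag{7}$$

$$d_0=-g_0,\qquad d_{k+1}=-Q(s_k,w_k)\,g_{k+1}. \tag{8}$$

**Remark 2.1.** For $s_k\ne0$, formula (7) and the Cauchy-Schwarz inequality give

$$w_k^Ts_k\ge t\|s_k\|^2,\qquad \|w_k\|\le 2\|y_k\|+t\|s_k\|. \tag{9}$$

## 3. The method

The following is Algorithm 3.1 of [11], with its Steps 4 and 5 merged.

**Algorithm 3.1**

**Step 0.** Choose $x_0\in\mathbb R^n$, parameters $\sigma,\beta,\gamma\in(0,1)$, $\lambda,\nu,t,\epsilon_0>0$ and $\eta_{\max}\in[0,1)$, and a stopping tolerance $\tau\ge0$. Put $C_0=F^\alpha(x_0,\epsilon_0)$, $E_0=1$ and $k=0$.

**Step 1.** Evaluate $g_k=g^\alpha(x_k,\epsilon_k)$. Stop if $\|g_k\|\le\tau$.

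**Step 2.** Form $d_k$ from (6)-(8).

**Step 3.** Let $\alpha_k$ be the first $\alpha$ among $1,\beta,\beta^2,\dots$ that satisfies

$$F^\alpha(x_k+\alpha d_k,\gamma\epsilon_k)\le C_k-\sigma\alpha^2\|d_k\|^2+\epsilon_k. \tag{10}$$

Put $x_{k+1}=x_k+\alpha_kd_k$, and let $\Phi_k=F^\alpha(x_{k+1},\gamma\epsilon_k)$ be the accepted value. Choose $\eta_k\in[0,\eta_{\max}]$ and put

$$E_{k+1}=\eta_kE_k+1,\qquad C_{k+1}=\frac{\eta_kE_k(C_k+\epsilon_k)+\Phi_k}{E_{k+1}}. \tag{11}$$

**Step 4.** Put

$$\epsilon_{k+1}=\gamma\min\{\epsilon_k,\ \nu\|s_k\|^2\}, \tag{12}$$

increase $k$ by one, and return to Step 1.

**Remark 3.1.** We allow $\tau=0$ so that the statement about infinite runs is not vacuous. The only property of $C_0$ used below is $C_0\ge F(x_0)$, so the choice $C_0=F^\alpha(x_0,0)$, which also appears in [11], is covered.

**Remark 3.2.** In [11], Step 4 overwrites $\epsilon_k$ by the minimum in (12). The resulting inequality $\epsilon_k\le\nu\|s_k\|^2$ is then used in Lemmas 4.4 and 4.6 of that paper to bound the error in $g_k$ by $\sqrt{2\nu/\lambda}\,\|s_k\|$. But $g_k$ was computed before the overwriting, and this bound can fail.

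For example, take $f(x)=x^2/2$, $\lambda=\epsilon_0=1$, $\tau=0$ and $x_0=2$. For small $\delta>0$, the point $p^\alpha=2-\delta$ satisfies (4) and gives $g_0=\delta$, and the unit step is accepted. The step has length $\delta$, while the gradient error is $1-\delta$.

In the present paper, $\epsilon_k$ is always the tolerance in force during Steps 1-3. We use (12) only as an upper bound on $\epsilon_{k+1}$. The proof therefore applies both to the algorithm as written and under the reading adopted in [11].

## 4. Convergence analysis

We make one assumption.

**A.** The function $f$ is bounded below.

**Remark 4.1.** The assumption in [11] is that the set $\{x:F(x)\le F^\alpha(x_0,\epsilon_0)+\sum_i\epsilon_i\}$ is bounded. This set is closed and contains $x_0$, so $F$ then attains its minimum. Since $\inf f\le F\le f$, Assumption A follows.

**Lemma 4.1.** *Let $s\ne0$, $w^Ts\ge t\|s\|^2$ and $\rho=\|w\|/\|s\|$. For every $g\in\mathbb R^n$, the vector $d=-Q(s,w)g$ satisfies*

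$$\|g\|\le\frac{4\rho^2}{t}\,\|d\|,\qquad \|g\|\,\|d\|\le\frac{4\rho^2}{t^2}\,(-g^Td). \tag{13}$$

**Proof.** Put $u=s/\|s\|$ and write $\theta w/\|s\|=u+v$. The definition of $\theta$ gives $u^Tv=0$, and hence $1+\|v\|^2=\theta^2\rho^2$. Substitution in (6) yields

$$Q(s,w)=\theta\big(I-vu^T-uv^T+\|v\|^2uu^T\big)=\theta S^TS,\qquad S=I-vu^T.$$

The shear $S$ has inverse $I+vu^T$. Both have norm at most $1+\|v\|\le\kappa:=2\theta\rho$. From $d=-\theta S^TSg$ we obtain

$$\|g\|\le\frac{\kappa^2}{\theta}\|d\|,\qquad \|g\|\,\|d\|\le\kappa\|Sg\|\cdot\theta\kappa\|Sg\|=\kappa^2(-g^Td).$$

Since $\theta\le1/t$, these inequalities imply (13). □

**Lemma 4.2.** *Let $K=\sigma+\frac1{2\lambda}+\frac1{2\lambda(1-\gamma)}$. Algorithm 3.1 is well defined. Every iteration that does not stop produces $s_k\ne0$ and satisfies*

$$\alpha_k=1\quad\text{or}\quad -g_k^Td_k\le\frac K\beta\,\|s_k\|\,\|d_k\|, \tag{14}$$

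$$F(x_{k+1})\le C_{k+1}\le C_k+\epsilon_k-\sigma(1-\eta_{\max})\|s_k\|^2. \tag{15}$$

**Proof.** By induction we may assume that $F(x_k)\le C_k$ and that all earlier steps are nonzero. Since $g_k\ne0$, we have $g_k^Td_k<0$. This is immediate for $k=0$, and follows from (9) and (13) for $k\ge1$.

Suppose that (10) rejects a trial step $h=\alpha d_k$. By (5), (3) and the arithmetic-geometric mean inequality,

$$\begin{aligned}(1-\gamma)\epsilon_k&<F(x_k+h)-F(x_k)+\sigma\|h\|^2\\&\le g_k^Th+\sqrt{2\epsilon_k/\lambda}\,\|h\|+\Big(\sigma+\frac1{2\lambda}\Big)\|h\|^2\\&\le g_k^Th+(1-\gamma)\epsilon_k+K\|h\|^2.\end{aligned}$$

The tolerance cancels, leaving $-g_k^Td_k<K\alpha\|d_k\|^2$. This is false for small $\alpha$, so the search terminates with $s_k\ne0$. If $\alpha_k<1$, the rejected value $\alpha=\alpha_k/\beta$ gives (14).

By (11) and induction, $1\le E_{k+1}\le1/(1-\eta_{\max})$. Thus $C_{k+1}$ is a convex combination of $C_k+\epsilon_k$ and $\Phi_k$, with weight at least $1-\eta_{\max}$ on $\Phi_k$. Since $F(x_{k+1})\le\Phi_k\le C_k+\epsilon_k-\sigma\|s_k\|^2$, we obtain (15), which completes the induction. □

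By Remark 4.1, the next result contains [11, Theorem 4.7].

**Theorem 4.3.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and satisfy Assumption A. For every infinite sequence $\{x_k\}$ generated by Algorithm 3.1,*

$$\sum_{k=0}^\infty\|g^\alpha(x_k,\epsilon_k)\|^2<\infty.$$

*In particular, $\|g^\alpha(x_k,\epsilon_k)\|\to0$. Moreover, every accumulation point of $\{x_k\}$ solves (1).*

**Proof.** Write $a_k=\|s_k\|>0$. The constants in $O(\cdot)$ below depend only on $\sigma,\beta,\gamma,\lambda,\nu$ and $t$.

Since $\epsilon_k\le\gamma^k\epsilon_0$ and $C_k\ge F(x_k)\ge\inf f$, summing (15) gives

$$\sigma(1-\eta_{\max})\sum_{k=0}^\infty a_k^2\le C_0-\inf f+\frac{\epsilon_0}{1-\gamma}<\infty. \tag{16}$$

It remains to bound the gradients by the steps. Apply Lemma 4.1 to $d_{k+1}$. If $\alpha_{k+1}=1$, use the first inequality in (13). Otherwise, use the second together with (14). In both cases,

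$$\|g_{k+1}\|=O\Big(\frac{\|w_k\|^2}{a_k^2}\,a_{k+1}\Big). \tag{17}$$

For $k\ge1$, (12) gives $\epsilon_{k+1}\le\epsilon_k\le\nu a_{k-1}^2$. Hence Propositions 2.1 and 2.2 give

$$\|y_k\|\le\frac{a_k}{\lambda}+2\sqrt{2\epsilon_k/\lambda}=O(a_k+a_{k-1}). \tag{18}$$

By (9), also $\|w_k\|=O(a_k+a_{k-1})$, so (17) becomes

$$\|g_{k+1}\|=O(a_{k+1}+b_k),\qquad b_k:=\frac{a_{k-1}^2\,a_{k+1}}{a_k^2}. \tag{19}$$

The denominators cancel in the product

$$b_k^2\,b_{k+1}^2\,b_{k+2}=\frac{a_{k-1}^4a_{k+1}^2}{a_k^4}\cdot\frac{a_k^4a_{k+2}^2}{a_{k+1}^4}\cdot\frac{a_{k+1}^2a_{k+3}}{a_{k+2}^2}=a_{k-1}^4\,a_{k+3}. \tag{20}$$

Let $m_k=\max\{a_{k-1},\dots,a_{k+3}\}$. The product (20) is at most $m_k^5$, so $b_j\le m_k$ for some $j\in\{k,k+1,k+2\}$. For this $j$, (18) and (19) give

$$\|g_k\|\le\|g_{j+1}\|+\sum_{i=k}^{j}\|y_i\|=O(m_k).$$

As $\sum_{k\ge1}m_k^2\le5\sum_{k\ge0}a_k^2$, square summability follows from (16).

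Finally, $\|\nabla F(x_k)\|\le\|g_k\|+\sqrt{2\epsilon_k/\lambda}\to0$. By continuity, $\nabla F$ vanishes at every accumulation point, and such a point solves (1) by Proposition 2.1. □

**Remark 4.2.** If one grants the inequality $\epsilon_k\le\nu a_k^2$ used in [11], the proof is shorter still. Then (18) and (9) give $\|w_k\|=O(a_k)$, and (17) already says that $\|g_{k+1}\|=O(a_{k+1})$. Formulas (19) and (20) are needed only to close the gap described in Remark 3.2.

## 5. Concluding remarks

The convergence theorem of Ou and Zhou follows from a shear factorization, one estimate for a rejected step, a telescoping sum and the identity (20). The original argument's inverse update, trace bounds, uniform sufficient descent condition, level set induction and separate continuity argument for the line search are not needed.

The shorter proof also gives slightly more. Boundedness of $f$ from below suffices, and under this assumption the algorithm stops after finitely many iterations whenever $\tau>0$. Unlike the trace constants in [11], the constants that relate gradients to step lengths here do not depend on the dimension $n$.
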